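\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{A Short Proof of the Strong Consistency of\\ Reduced $K$-means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduced $k$-means clustering fits $k$ cluster centers together with a
low-dimensional subspace that contains them. Terada (2012) showed that its
estimator almost surely approaches the set of population minimizers. This paper
gives a short proof that uses only the Bolzano--Weierstrass theorem, monotone
convergence, and the ordinary strong law of large numbers. The usual step of
confining the centers to a bounded set turns out to be unnecessary. A single
deterministic proposition yields the existence of minimizers, the consistency of
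the estimator, and the convergence of the minimal loss. The proof applies to every
population distribution and every continuous nondecreasing loss, bounded or not.
\end{abstract}

\section{Introduction}\label{section:1}

Clusters in multivariate data are often separated along only a few directions,
and these need not be the directions of largest variance. The reduced $k$-means
(RKM) clustering of De Soete \& Carroll (1994) therefore searches for the
directions and the clusters at the same time. Given
$\bm{x}_1,\dots,\bm{x}_n\in\mathbb{R}^p$, it minimizes
$$
\frac1n\sum_{i=1}^n\min_{1\le j\le k}\phi(\|\bm{x}_i-A\bm{f}_j\|)
$$
over centers $\bm{f}_1,\dots,\bm{f}_k\in\mathbb{R}^q$ and $p\times q$ matrices $A$
with orthonormal columns. The original method has $\phi(r)=r^2$. A rotation of
the centers can be absorbed into $A$, so consistency must be understood as
convergence to the \emph{set} of population minimizers.

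Terada (2012, Theorem 1) proved strong consistency in this sense by extending
the method of Pollard (1981). Tail estimates first place one center, and then all
centers, in a fixed ball. On that ball, a uniform strong law of large numbers
(SLLN) and the continuity of the population loss are established. The tail
estimates are repeated to obtain a population minimizer. The argument is written
out for unbounded $\phi$.

For conventional $k$-means clustering, a second line of work starts from the weak
convergence of the empirical measure (e.g., Abaya \& Wise, 1984; Cuesta \&
Matr\'an, 1988; Lember, 2003; Jaffe, 2022), and we follow it. The closest
argument known to us is that of Thorpe et al.\ (2015, Section 3). They obtain a
lower bound on the limiting loss from the Fatou lemma for varying measures of
Feinberg et al.\ (2014). They then show separately that the centers stay bounded,
by comparing the best losses attainable with $k$ and with $k-1$ centers. Another
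classical route is to compactify the parameter space and use the covering
argument of Wald (1949); see van der Vaart (1998, Section 5.2.1), and Sabin \&
Gray (1986) for centers at infinity. This gives convergence in the compactified
space, and minimizers at infinity remain to be dealt with.

In this paper, these steps are replaced by two uses of one fact: \emph{adding
centers cannot increase the loss}.
\begin{description}
\item[Step 1.] We pool the centers of all estimators from the $N$th onward. The
pooled set gives one continuous integrand that lies below all the later ones, so
no uniform SLLN is needed. It follows that, along a subsequence, the limits of
the convergent centers already achieve the minimal population loss.
\item[Step 2.] We add the divergent centers, at their current positions, to these
limits. The result is still a population minimizer, and it is close to the
estimator. Thus divergence never has to be ruled out.
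\end{description}
Step 1 is a geometric form of the infimum over a tail in the textbook proof of
Fatou's lemma, and it is related to Wald's lower envelopes. Sorting centers into
convergent and divergent ones is also familiar; see, for example, Blanchard et
al.\ (2025, Theorem 5.5) on the limits of the non-divergent centers in a
constrained problem. Step 2, which we have not seen elsewhere, is the main
simplification. It removes both the boundedness argument and the assumption that
$k$ centers do strictly better than $k-1$.

Section~\ref{section:2} fixes the notation, and Section~\ref{section:3} carries out
the two steps. In Section~\ref{section:4}, the existence of minimizers is deduced
and the consistency theorem is stated. Section~\ref{section:5} completes its
proof.

\section{Preliminaries}\label{section:2}

Fix integers $k\ge1$ and $1\le q\le p$, and a continuous nondecreasing function
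$\phi:[0,\infty)\to[0,\infty)$. Let $\bm{X}_1,\bm{X}_2,\dots$ be i.i.d.\ with
distribution $P$ on $\mathbb{R}^p$, and put
$P_n:=n^{-1}\sum_{i=1}^n\delta_{\bm{X}_i}$. Losses and their limits take values
in $[0,\infty]$.

We keep the notation of Terada (2012). Let $\mathcal{R}_k$ be the family of
nonempty subsets of $\mathbb{R}^q$ with at most $k$ points, let
$\mathcal{O}(p\times q)$ be the compact set of $p\times q$ matrices with
$A^TA=I_q$, and put $\Xi_k:=\mathcal{R}_k\times\mathcal{O}(p\times q)$. For
$\theta=(F,A)\in\Xi_k$ and a probability measure $Q$ on $\mathbb{R}^p$, define
$$
\Phi(\theta,Q):=\int\min_{\bm{f}\in F}\phi(\|\bm{x}-A\bm{f}\|)\,Q(d\bm{x}),
\qquad
m_k(Q):=\inf_{\theta\in\Xi_k}\Phi(\theta,Q).
$$
The sets of population and sample minimizers are
$$
\Theta':=\{\theta\in\Xi_k\mid\Phi(\theta,P)=m_k(P)\},
\qquad
\Theta_n':=\{\theta\in\Xi_k\mid\Phi(\theta,P_n)=m_k(P_n)\}.
$$
With the two-sided Hausdorff distance $d_H$ and the Frobenius norm, put
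$$
d\bigl((F,A),(G,B)\bigr):=d_H(F,G)+\|A-B\|_{\mathrm{F}},
\qquad
d(\theta,\Theta'):=\inf_{\theta'\in\Theta'}d(\theta,\theta').
$$
This $d$ dominates the other usual product distances, including those built from
the one-sided Hausdorff distance displayed in Terada (2012).

It is convenient to define the loss of an arbitrary set
$S\subset\mathbb{R}^p$ of centers:
$$
\rho(\bm{x},S):=\inf_{\bm{s}\in S}\|\bm{x}-\bm{s}\|,
\qquad
L(S,Q):=\int\phi(\rho(\bm{x},S))\,Q(d\bm{x}),
$$
where $\rho(\bm{x},\emptyset):=\infty$ and
$\phi(\infty):=\lim_{r\to\infty}\phi(r)$. If $S\ne\emptyset$, then $\rho(\cdot,S)$
is $1$-Lipschitz, so the integrand is finite and continuous. Write
$AF:=\{A\bm{f}\mid\bm{f}\in F\}$. Since $\phi$ is nondecreasing, we have
$\Phi((F,A),Q)=L(AF,Q)$ and
\begin{equation}\label{eq:mono}
L(T,Q)\le L(S,Q)\quad\text{whenever }S\subset T.
\end{equation}

\section{Convergence of asymptotically optimal parameters}\label{section:3}

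The following proposition involves no randomness. Its condition \eqref{eq:weak}
is one way of expressing the weak convergence of $Q_n$ to $P$.

\begin{prop}\label{prop:main}
Suppose that probability measures $Q_n$ on $\mathbb{R}^p$ and parameters
$\theta_n\in\Xi_k$ satisfy
\begin{gather}
\int h\,dP\le\liminf_{n}\int h\,dQ_n
\quad\text{for every continuous }h:\mathbb{R}^p\to[0,\infty),\label{eq:weak}\\
\limsup_{n}\Phi(\theta_n,Q_n)\le m_k(P).\label{eq:opt}
\end{gather}
Then $\Theta'\ne\emptyset$, $d(\theta_n,\Theta')\to0$, and
$\Phi(\theta_n,Q_n)\to m_k(P)$.
\end{prop}

\begin{proof}
Every subsequence inherits \eqref{eq:weak} and \eqref{eq:opt}, so it suffices to
prove the conclusions along some subsequence. Write $\theta_n=(F_n,A_n)$ and
$F_n=\{\bm{f}_{n1},\dots,\bm{f}_{nk}\}$, with repetitions if necessary. By the
Bolzano--Weierstrass theorem, we may assume that, for some possibly empty
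$J\subset\{1,\dots,k\}$,
$$
A_n\to A\in\mathcal{O}(p\times q),\qquad
\bm{f}_{nj}\to\bm{f}_j\in\mathbb{R}^q\ \ (j\in J),\qquad
\|\bm{f}_{nj}\|\to\infty\ \ (j\notin J).
$$
Put $F:=\{\bm{f}_j\mid j\in J\}$. Because $\|A_n\bm{f}_{nj}\|=\|\bm{f}_{nj}\|$, we
have $\rho(\bm{x},A_nF_n)\to\rho(\bm{x},AF)$ for every $\bm{x}$.

\smallskip
\emph{Step 1.} Let $S_N:=\bigcup_{n\ge N}A_nF_n$. By \eqref{eq:weak} and
\eqref{eq:mono},
$$
L(S_N,P)\le\liminf_n L(S_N,Q_n)\le\liminf_n\Phi(\theta_n,Q_n).
$$
As $N\to\infty$, the distance $\rho(\bm{x},S_N)=\inf_{n\ge N}\rho(\bm{x},A_nF_n)$
increases to $\rho(\bm{x},AF)$. The continuity of $\phi$ and monotone convergence
give
\begin{equation}\label{eq:lower}
L(AF,P)\le\liminf_n\Phi(\theta_n,Q_n).
\end{equation}

\emph{Step 2.} For each $l$, let
$\theta_l':=\bigl(F\cup\{\bm{f}_{lj}\mid j\notin J\},\,A\bigr)\in\Xi_k$. By
\eqref{eq:mono}, \eqref{eq:lower}, and \eqref{eq:opt},
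\begin{align*}
m_k(P)\le\Phi(\theta_l',P)\le L(AF,P)
&\le\liminf_n\Phi(\theta_n,Q_n)\\
&\le\limsup_n\Phi(\theta_n,Q_n)\le m_k(P).
\end{align*}
Equality therefore holds throughout. Thus $\Phi(\theta_n,Q_n)\to m_k(P)$, every
$\theta_l'$ belongs to $\Theta'$, and
\[
d(\theta_n,\Theta')\le d(\theta_n,\theta_n')
\le\sum_{j\in J}\|\bm{f}_{nj}-\bm{f}_j\|+\|A_n-A\|_{\mathrm{F}}\to0.\qedhere
\]
\end{proof}

\section{The consistency theorem}\label{section:4}

\subsection{Existence of the population and sample minimizers}

\begin{col}\label{col:exist}
The set $\Theta'$ is nonempty, and so is $\Theta_n'$ for every sample.
\end{col}

\begin{proof}
Apply Proposition~\ref{prop:main} with $Q_n=P$ and any $\theta_n$ such that
$\Phi(\theta_n,P)\to m_k(P)$. Since $P$ is arbitrary, the conclusion also holds
for each empirical measure.
\end{proof}

\subsection{Strong consistency of the RKM estimator}

\begin{theorem}\label{theorem:1}
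Let $P$ be any probability measure on $\mathbb{R}^p$, and let
$\phi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. Then
$\Theta'\ne\emptyset$, and there is an event of probability one on which, for
every choice of $\hat\theta_n\in\Theta_n'$,
$$
\lim_{n\to\infty}d(\hat\theta_n,\Theta')=0
\quad\text{and}\quad
\lim_{n\to\infty}m_k(P_n)=m_k(P).
$$
\end{theorem}

This contains Theorem 1 of Terada (2012), which reaches the same conclusions for
a measurable choice of $\hat\theta_n$ under the further assumptions
$$
\phi(0)=0,\quad \phi(2r)\le\lambda\phi(r),\quad
\int\phi(\|\bm{x}\|)\,P(d\bm{x})<\infty,\quad
m_j(P)>m_k(P)\ \ (1\le j<k),
$$
where $\lambda$ is a constant. (That paper calls $\phi$ ``decreasing'', a misprint
for the nondecreasing property used in its proofs.)

\section{Proof of Theorem \ref{theorem:1}}\label{section:5}

Only \eqref{eq:weak} and \eqref{eq:opt} remain to be checked. The first is the
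Euclidean case of a theorem of Varadarajan (1958), and we include the standard
argument.

\begin{lemma}\label{lemma:1}
Almost surely, \eqref{eq:weak} holds with $Q_n=P_n$.
\end{lemma}

\begin{proof}
By the SLLN, almost surely $P_n(D)\to P(D)$ for all of the countably many
half-open dyadic cubes $D$. Fix such an outcome and a continuous $h\ge0$. For
$l\in\mathbb{N}$, let $h_l$ equal $\inf_Dh$ on each dyadic cube $D\subset[-l,l)^p$
of side $2^{-l}$, and zero outside $[-l,l)^p$. Then $0\le h_l\uparrow h$ and
$$
\int h_l\,dP=\lim_n\int h_l\,dP_n\le\liminf_n\int h\,dP_n.
$$
Let $l\to\infty$ and use monotone convergence.
\end{proof}

By Corollary~\ref{col:exist}, we can fix $\theta_0\in\Theta'$. Almost surely,
$$
\limsup_n m_k(P_n)\le\limsup_n\Phi(\theta_0,P_n)\le m_k(P),
$$
where the last inequality follows from the SLLN if $m_k(P)<\infty$ and is trivial
otherwise. Fix an outcome for which this display and Lemma~\ref{lemma:1} both
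hold. Any $\hat\theta_n\in\Theta_n'$ has $\Phi(\hat\theta_n,P_n)=m_k(P_n)$, so
Proposition~\ref{prop:main} applies with $Q_n=P_n$ and $\theta_n=\hat\theta_n$. It
gives both limits. \qed

\section{Conclusion}

The existence and the strong consistency of RKM solutions both follow from
Proposition~\ref{prop:main}, applied once to $P$ and once to the empirical
measures. Independence is used only through the SLLN, so Birkhoff's ergodic
theorem extends Theorem~\ref{theorem:1} to stationary ergodic observations.
Approximate minimizers, with $\Phi(\hat\theta_n,P_n)\le m_k(P_n)+o(1)$, satisfy
\eqref{eq:opt} and are covered as well. Taking $q=p$ and holding $A=I_p$ fixed
gives the same proof for conventional $k$-means clustering.

The boundedness of the centers, which the proof did not need, can be read off
afterwards. Suppose that $m_k(P)<m_{k-1}(P)$, with $m_0(P):=\phi(\infty)$. In
Step 2, the equality $L(AF,P)=m_k(P)$ then forces $F$ to have $k$ points, so no
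center diverges. With $Q_n=P$ and $\theta_n\in\Theta'$, this shows that $\Theta'$
is compact. By Theorem~\ref{theorem:1}, almost surely all estimated centers
eventually lie in a fixed ball. Without the strict inequality, $\Theta'$ can be
unbounded, and the estimator still approaches it.

When $m_k(P)=\infty$, every parameter is a population minimizer, and the only
informative conclusion is $m_k(P_n)\to\infty$. There is thus no conflict with
the heavy-tailed examples of inconsistency in Blanchard et al.\ (2025), where the
population centers are defined through a renormalized loss.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}%
\setlength{\itemsep}{0pt}}
\small
\item Abaya, E. F. \& Wise, G. L. (1984). Convergence of vector quantizers with
applications to optimal quantization. \emph{SIAM J. Appl. Math.} \textbf{44},
183--189.

\item Blanchard, M., Jaffe, A. Q. \& Zhivotovskiy, N. (2025). Consistency and
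inconsistency in $k$-means clustering. arXiv:2507.06226, version of August 2026.

\item Cuesta, J. A. \& Matr\'an, C. (1988). The strong law of large numbers for
$k$-means and best possible nets of Banach valued random variables.
\emph{Probab. Theory Related Fields} \textbf{78}, 523--534.

\item De Soete, G. \& Carroll, J. D. (1994). $K$-means clustering in a
low-dimensional Euclidean space. In \emph{New Approaches in Classification and
Data Analysis} (E. Diday et al., eds.), 212--219. Springer, Berlin.

\item Feinberg, E. A., Kasyanov, P. O. \& Zadoianchuk, N. V. (2014). Fatou's lemma
for weakly converging probabilities. \emph{Theory Probab. Appl.} \textbf{58},
683--689.

\item Jaffe, A. Q. (2022). Asymptotic theory of geometric and adaptive $k$-means
clustering. arXiv:2202.13423.

\item Lember, J. (2003). On minimizing sequences for $k$-centres.
\emph{J. Approx. Theory} \textbf{120}, 20--35.

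\item Pollard, D. (1981). Strong consistency of $k$-means clustering.
\emph{Ann. Statist.} \textbf{9}, 135--140.

\item Sabin, M. J. \& Gray, R. M. (1986). Global convergence and empirical
consistency of the generalized Lloyd algorithm. \emph{IEEE Trans. Inform. Theory}
\textbf{32}, 148--155.

\item Terada, Y. (2012). Strong consistency of reduced $k$-means clustering.
arXiv:1212.4942.

\item Thorpe, M., Theil, F., Johansen, A. M. \& Cade, N. (2015). Convergence of
the $k$-means minimization problem using $\Gamma$-convergence. arXiv:1501.01320.

\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge
University Press, Cambridge.

\item Varadarajan, V. S. (1958). On the convergence of sample probability
distributions. \emph{Sankhy\=a} \textbf{19}, 23--26.

\item Wald, A. (1949). Note on the consistency of the maximum likelihood estimate.
\emph{Ann. Math. Statist.} \textbf{20}, 595--601.
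\end{list}

\end{document}
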